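# The Number of Measurements Needed to Exploit Every Prior Support of a Given Quality, with Application to Broadcast Pilots in Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of an $s$-sparse vector in $\mathbb R^N$ when the receiver holds a prior support that misses at most $k$ indices. One measurement matrix must serve all priors and all signals, as a broadcast pilot does. Known guarantees of this kind with bounded noise amplification need order $s\log(N/s)$ measurements, however good the prior is. We show that under white Gaussian noise, for $1\le k\le s/\log^2N$, the number of measurements necessary and sufficient for an error of genie-aided order is
$$\Theta\!\left(s\,\frac{\log(N/k)}{\log(s/k)}\right).$$
This is $O(s)$ as soon as $s/k$ is a fixed power of $N$. The lower bound covers all power-limited matrices and all decoders. The upper bound is attained in polynomial time without knowledge of $k$. For Gaussian matrices, with $s$ and $k$ powers of $N$, we also find the exact threshold,
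$$s\left(1+\frac{\log(N/s)}{\log\min(\sqrt s,\,s/k)}\right),$$
and the exact exponent of the minimax error below it. Finally, we apply the results to channel tracking with a fixed pilot matrix.

## I. Introduction

Compressive sensing (CS) seeks an $s$-sparse vector $x\in\mathbb R^N$ from $M\ll N$ measurements
$$y=\Phi x+n. \tag{1}$$
If $\Phi$ has the restricted isometry property (RIP), basis pursuit and greedy methods such as subspace pursuit recover every such vector with an error proportional to the noise [2], [3]. This takes order $s\log(N/s)$ measurements.

When supports change slowly, the previous estimate supplies a *prior support* $T_0$, and many decoders exploit it [4]–[8]. Rao and Lau [1] attach a *quality* to it: at least $s_c$ of its indices are correct, so at most $k=s-s_c$ indices of the signal are missing. The RIP order needed by their modified subspace pursuit falls from $3s$ to $s$ as the quality improves. Their aim is to shorten the downlink pilots of massive MIMO. These pilots are broadcast, so one matrix has to serve the priors of all users. Those priors may also have been computed with that same matrix.

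Existing guarantees are of two kinds. The first fixes $T_0$ before the matrix is drawn [9]–[11], and then $O(s+k\log(N/k))$ measurements suffice. It does not cover a prior that depends on the matrix. The second holds for all priors and all noise vectors [1], [6], [7]. A guarantee of the second kind with a bounded error constant needs order $s\log(N/s)$ measurements even for a perfect prior (Remark 3). In that theory, quality is worth only a constant factor.

In this paper, we keep the worst case over priors and signals, and take the noise to be Gaussian, as in the channel model of [1]. Quality then divides the logarithm (Table I). The reason is that, below $s\log(N/s)$ measurements, the worst submatrices of a Gaussian matrix are ill-conditioned in only a few directions, and white noise puts little energy there.

**Table I.** Measurements needed for bounded noise amplification, $1\le k\le s/\log^2N$.

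| The matrix must serve | Noise | Measurements | Source |
|---|---|---|---|
| one prior fixed in advance | arbitrary | $O(s+k\log(N/k))$ | [10], [11] |
| all priors | arbitrary | $\Theta(s\log(N/s))$ | [1], [6], [7], Remark 3 |
| all priors | Gaussian | $\Theta\big(s\log(N/k)/\log(s/k)\big)$ | Corollary 1 |

There are three technical challenges.

- **Recovery without the RIP.** The error made outside $T_0$ is not white, and the bad directions can amplify it. The optimal order follows from a spectral bound (Lemma 1) and standard $\ell_1$ arguments [7], [12]. The optimal constant needs a further step, in which the receiver enlarges the prior before looking at the data. A related device was used in [13] for regression with a few approximate dependencies among the features.
- **A converse for exactly sparse signals.** The bound of [14] holds for all matrices but does not grow as $M$ shrinks. The volume arguments of [15], [16] concern signals with dense tails. We show that, in Gaussian noise and for every matrix, $k$ nonzero entries can imitate a dense tail (Lemma 4). The proof adapts the low-frequency matching of [17].
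- **Unknown quality.** The receiver may be told a wrong $s_c$. Our polynomial-time decoders do not use it.

Section II gives the model and Section III the decoders. Section IV contains the main results. Section V treats model mismatch, and Section VI treats massive MIMO. Proofs are in the Appendix.

*Notations:* Logarithms are natural. $\|\cdot\|$ is the Euclidean or spectral norm, and $\dagger$ is the pseudoinverse. The columns of $\Phi$ are $\phi_i$, and $\Phi_T$ collects those indexed by $T$. We put $G_T=\Phi_T^\top\Phi_T$ and write $Q_T$ for the projection onto the orthogonal complement of the range of $\Phi_T$. The constants $c,C>0$ may change between occurrences. They are absolute, except that in regime (6) they may depend on its parameters.

## II. System Model

### A. Compressive Sensing Model

In (1), $n\sim\mathcal N(0,\sigma^2I_M)$ with $\sigma>0$ known. A matrix is *admissible* if it obeys the power constraint $\|\Phi\|_F^2\le4N$. A *Gaussian matrix* has independent $\mathcal N(0,1/M)$ entries.

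### B. Prior Support Information

**Definition 1 (Signal Class).** For $|T_0|\le s$ and $1\le k\le s$, let
$$\mathcal X(T_0,k)=\{x:\ |\operatorname{supp}x|\le s,\ |\operatorname{supp}x\setminus T_0|\le k\}.$$

**Definition 2 (Universal Risk).** The risk of a decoder $\mathcal D$ is
$$R(\Phi,\mathcal D)=\max_{|T_0|\le s}\ \sup_{x\in\mathcal X(T_0,k)}\ \sigma^{-2}\,\mathbb E\|\mathcal D(y,T_0)-x\|^2 .$$
The expectation is over the noise only. We put $R(\Phi)=\inf_{\mathcal D}R(\Phi,\mathcal D)$.

**Remark 1 (Interpretation of Definitions 1–2).** For $|T_0|=s$, the class is the closure of the scalar model of [1] with $s_c=s-k$. Both the prior and the signal may depend on $\Phi$.

A genie who knows the support $T$ has minimax risk $\operatorname{tr}G_T^{-1}$, attained by least squares (LS). Hence
$$R(\Phi)\ge\max_{|T|\le s}\operatorname{tr}G_T^{-1}, \tag{2}$$
and $R(\Phi)=\infty$ if $M<s$. For a Gaussian matrix and a fixed $T$ of size $s$, the mean genie-aided risk is $sM/(M-s-1)$.

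> **Challenge 1:** Find the least $M$ for which the universal risk is comparable to the genie-aided risk.

## III. Algorithm Design to Exploit the Prior Support

For a set $T$, let $A_T=Q_T\Phi_{T^c}$. For $h\in\mathbb R^{T^c}$, let $L_Th\in\mathbb R^N$ equal $h$ on $T^c$ and $-\Phi_T^\dagger\Phi_{T^c}h$ on $T$. Then $\Phi L_Th=A_Th$.

All our decoders have three steps.

- **Step 1 (Support Completion).** Choose $T\supseteq T_0$ without using $y$.
- **Step 2 (Estimation outside $T$).** Compute an estimate $\hat z$ of $x_{T^c}$ from $Q_Ty=A_Tx_{T^c}+Q_Tn$.
- **Step 3 (LS Estimation).** Output $\hat x_{T^c}=\hat z$ and $\hat x_T=\Phi_T^\dagger(y-\Phi_{T^c}\hat z)$.

**Algorithm 1.** Take $T=T_0$, $\lambda=16\sigma\sqrt{\log N}$ and
$$\hat z\in\arg\min_z\ \tfrac12\|Q_Ty-A_Tz\|^2+\lambda\|z\|_1. \tag{3}$$

**Algorithm 2** (parameters $k,\Lambda$)**.** Start from $T=T_0$. While some $2k$-sparse $h$ has $\|L_Th\|^2>\Lambda\|A_Th\|^2$, add its support to $T$. Then let $\hat z$ minimize $\|Q_Ty-A_Tz\|$ over $k$-sparse $z$.

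**Remark 2 (Interpretation of the Algorithms).** Algorithm 1 is the modified basis pursuit denoising of [5]; only its analysis is new. Algorithm 2 uses exhaustive search and serves to identify the minimax risk. Section V gives an efficient counterpart.

Suppose $\Phi_T$ has full column rank, and put $h=\hat z-x_{T^c}$. Then $\hat x-x=\Phi_T^\dagger n+L_Th$, with the first term padded by zeros. That term is centered and independent of $Q_Tn$, so
$$\mathbb E\|\hat x-x\|^2=\sigma^2\operatorname{tr}G_T^{-1}+\mathbb E\|L_Th\|^2. \tag{4}$$
Completion moves the badly amplified directions from the second term into the first, where only white noise excites them.

## IV. Performance Analysis

### A. Preliminaries

Fix $\gamma\in(0,1)$ and put $c_0=16/\gamma^2$. The *excess* of $T$ is
$$\mathcal E(T)=\operatorname{tr}(G_T^{-1}-c_0I)_+ ,$$
where $(\cdot)_+$ is the positive part. The next lemma takes the place of the RIP.

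**Lemma 1 (Few Bad Directions).** Let $\Phi$ be Gaussian, $M\le N$, and $2\le t\le\min\{(1-\gamma)M,\,M-2\}$. Put
$$r=\frac{t\log(eN/t)}{M},\qquad \kappa=\frac{e^2}{\gamma}\exp\!\left(\frac{rM}{M-t}\right).$$
With probability at least $1-3e^{-t}-e^{-\gamma M}$, every $T$ with $|T|\le t$ satisfies the following, where $C_\gamma$ depends only on $\gamma$.

1. The singular values of $\Phi_T$ lie in $[1/\kappa,\ 2+2\sqrt r]$.
2. At most $C_\gamma(1+r)$ of them are below $\gamma/4$. Hence $\mathcal E(T)\le\bar{\mathcal E}:=C_\gamma(1+r)\kappa^2$.
3. $\displaystyle \operatorname{tr}G_T^{-1}\le\frac{|T|M}{M-|T|-1}+C_\gamma\sqrt{tr}+\bar{\mathcal E}$.

**Lemma 2 (Error of Step 2).** Suppose that $M\le N$, all $\|\phi_i\|\le2$, and $x_{T^c}$ is $k$-sparse. Suppose also that, for some $a\ge1$ and all $v$,
$$\|v\|\le a\|A_Tv\|+\frac{\|v\|_1}{8\sqrt k}. \tag{5}$$
Then the error $h$ of (3) satisfies
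$$\mathbb E\|A_Th\|^2\le C\sigma^2a^2k\log N,\qquad \mathbb E\|h\|_1^2\le C\sigma^2a^4k^2\log N .$$

**Lemma 3 (Completion Raises the Excess).** Let $K\subseteq T^c$ be nonempty, and let $\Phi_{T\cup K}$ have full column rank. Let $\Gamma$ be the maximum of $\|L_Th\|^2/\|A_Th\|^2$ over nonzero $h$ supported in $K$. Then
$$\mathcal E(T\cup K)\ge\mathcal E(T)+(\Gamma-c_0)_+ .$$

*Proofs:* See Appendices A–C.

### B. The Optimal Number of Measurements

**Theorem 1 (Achievability).** There are absolute constants $C_0,C_1$ with the following property. Let $1\le k\le s\le N$ and
$$C_0\,s\,\frac{\log(eN/k)}{\log(es/k)}\le M\le N .$$
With probability at least $1-5e^{-s}$, a Gaussian matrix is admissible and
$$R(\Phi,\text{Algorithm 1})\le\frac{sM}{M-s-1}+C_1\sqrt{sk}\,\log N .$$

*Proof:* See Appendix D.

For $k=o(s/\log^2N)$, the worst-case risk is thus at most $1+o(1)$ times the genie-aided risk on a typical support.

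> **Challenge 2:** Show that no other matrix and decoder can do substantially better.

**Lemma 4 (Sparse Vectors Imitate Dense Tails).** There is an absolute $c_1>0$ such that the following holds for every $\Phi$. Let $|S|\le s-k$, and let $h\in\mathbb R^N$ be supported on columns of norm at most $3$. If
$$\|\Phi h\|\le c_1\quad\text{and}\quad\|h_{S^c}\|_1\le\frac{c_1k}{\sqrt{\log N}},$$
then $R(\Phi)\ge\|h_S\|^2/16$.

*Proof:* See Appendix E.

**Theorem 2 (Converse).** Let $1\le k\le s/4$ and $N\ge4s$. Every admissible matrix satisfies
$$R(\Phi)\ge c\,\frac{k^2}{s\log N}\left(\frac N{4s}\right)^{s/(4M)} .$$

*Proof:* See Appendix F.

**Corollary 1 (Optimal Number of Measurements).** Fix a sufficiently large absolute constant $B$. Let $M^*$ be the least $M$ for which some admissible matrix has $R(\Phi)\le Bs$. For $1\le k\le s/\log^2N$ and $N\ge4s$,
$$M^*=\Theta\!\left(s\,\frac{\log(N/k)}{\log(s/k)}\right).$$

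*Proof:* Theorem 1 gives the upper bound. If the number of rows it requires exceeds $N$, use $\Phi=I_N$, identity (4) and Lemma 2 with $a=1$.

For the lower bound, the hypotheses give $s/k\ge\log^2N\ge4$. If $R(\Phi)\le Bs$, Theorem 2 yields $(N/4s)^{s/(4M)}\le(s/k)^C$. Thus $M\ge cs\log(N/4s)/\log(s/k)$. Combine this with $M\ge s$ and $\log(N/k)\le\log(N/4s)+2\log(s/k)$. ∎

**Remark 3 (Why the Noise Model Matters).** Let $N\ge4s\ge16$, and let $\Phi$ be admissible. Suppose a decoder has $\|\hat x-x\|\le B\|n\|$ for *every* noise vector, whenever it is given the true support. Then
$$M\ge\frac{s\log(N/4s)}{8\log(1+6B)}$$
by a standard volume argument (Appendix F). The sufficient condition of [7] does tolerate worse conditioning as the quality improves. This inequality shows that its error constant, like any worst-case constant, must diverge when $M=o(s\log(N/s))$.

### C. The Exact Threshold for Gaussian Matrices

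Let $N\to\infty$ with $k\ge1$ and
$$s=N^{\alpha+o(1)},\quad k=N^{\beta+o(1)},\quad M/s\to\rho,\qquad 0\le\beta<\alpha<1<\rho. \tag{6}$$
Define
$$\rho^*=1+\frac{1-\alpha}{\min(\alpha/2,\ \alpha-\beta)},\qquad \nu=\frac{2(1-\alpha)}{\rho-1}+\max(0,\,2\beta-\alpha).$$
Note that $\n u<\alpha$ if and only if $\rho>\rho^*$.

**Theorem 3 (Exact Threshold and Risk).** For a Gaussian matrix in regime (6), in probability,
$$R(\Phi)=\begin{cases}(1+o(1))\,\dfrac{\rho}{\rho-1}\,s,&\rho>\rho^*,\\[2mm] N^{\nu+o(1)},&\rho\le\rho^*.\end{cases}$$
Algorithm 2 with a suitable $\Lambda$ attains both expressions.

*Proof:* See Appendices G and H.

**Remark 4 (Interpretation of Theorem 3).**

- Above $\rho^*$, the worst prior and signal cost asymptotically no more than a known typical support. Below $\rho^*$, every decoder loses a power of $N$.
- Better quality lowers the threshold until $k$ reaches $\sqrt s$, and no further. For $s=\sqrt N$, the threshold is $4s$ when $k=N^{1/3}$, and $3s$ for all $k\le N^{1/4}$. A similar change of behavior occurs in inference for linear functionals of sparse vectors [18].

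## V. Robustness to Model Mismatch

Algorithm 1 does not use $k$, so a wrong report of the quality cannot affect it. Algorithm 2 does use $k$.

> **Challenge 3:** Reach the exact threshold in polynomial time without quality information.

**Algorithm 3.** Put $\mu=(\log N)^2/\sqrt M$ and start from $T=T_0$. Apply the following rules until neither applies, and then use (3).

- **A.** If $i,j\notin T$, possibly equal, satisfy $|\phi_i^\top Q_T\phi_j-\delta_{ij}(1-|T|/M)|>\mu$, add $i$ and $j$ to $T$.
- **B.** If $i\notin T$ satisfies $\|\Phi_T^\dagger\phi_i\|^2>\log N$, add $i$ to $T$.

**Theorem 4 (Efficient Recovery without Quality Information).** Consider a Gaussian matrix in regime (6). The risk is $(1+o(1))\rho s/(\rho-1)$ in probability in each of the following cases:

1. for Algorithm 3, if $\beta<\alpha/2$ and $\rho>\rho^*$;
2. for Algorithm 1, if $\rho>1+4(1-\alpha)/(\alpha-\beta)$.

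*Proof:* See Appendix I.

**Remark 5 (Interpretation of Theorem 4).** The converse in Theorem 3 applies to decoders that know $k$ and have unlimited time. For $\beta<\alpha/2$, neither advantage changes the threshold. For larger $\beta$, together they save at most a factor of four.

## VI. Application to Sparse Channel Estimation in Massive MIMO

A base station with $N$ antennas sends $M$ pilot symbols to a user with $n_r$ antennas. As in [1], the user observes
$$Z=\sqrt P\,UH_aV^H\Theta+W .$$
Here $U$ and $V$ are unitary, $H_a$ has at most $s$ nonzero columns, and $W$ is standard complex Gaussian noise.

Choose $\Theta=\sqrt{M/N}\,V\Phi^\top$. Scaling $Z^HU$ and separating real and imaginary parts gives, in frame $i$,
$$Y_i=\Phi X_i+\mathbf N_i,\qquad X_i\in\mathbb R^{N\times2n_r},\qquad \sigma^2=\frac N{2PM}.$$
Let $S_i$ be the row support of $X_i$. The user applies Algorithm 1 to each column and takes the $s$ largest rows of $\hat X_i$ as the next prior. This prior depends on $\Phi$, which the universal guarantee permits.

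**Theorem 5 (Tracking with One Fixed Pilot Matrix).** Let $k\le s/\log^2N$, and let $M$ be as in Theorem 1. Put $\varepsilon^2=C_2n_r\sigma^2s$ for a suitable absolute constant $C_2$. With probability at least $1-5e^{-s}$, a Gaussian matrix has the following property for all channel sequences.

Suppose that the first prior misses at most $k$ indices and that, in every frame:

- $|S_{i+1}\setminus S_i|\le k/3$;
- at most $k/3$ nonzero rows of $X_i$ have squared norm below $6\varepsilon^2/k$.

Then $\|\hat X_i-X_i\|_F\le\varepsilon$ for all $i\le F$, with probability at least $1-6Fn_rN^{-7}$ over the noise. The channel may depend on $\Phi$ and on the noise of earlier frames.

*Proof:* See Appendix J.

The condition on weak rows is of the type used in [19], whose stability theorem requires an RIP of order at least $s$.

## VII. Conclusions and Future Works

With one matrix for all priors and white noise, a prior that misses $k$ indices lowers the number of measurements to order $s\log(N/k)/\log(s/k)$. No design lowers it further when $k\le s/\log^2N$. For Gaussian matrices we obtained the exact threshold and risk exponent.

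Three questions remain open.

- For $k>s/\log^2N$ and a risk target of order $s\log N$, our bounds can differ by a factor $\log\log N$.
- For $\beta\ge\alpha/2$, we have no efficient decoder that reaches $\rho^*$.
- We do not know whether other matrices have a smaller threshold than Gaussian ones.

The constants in Theorem 1 have not been optimized, and we make no claim about particular array sizes.

## Appendix

Throughout, we scale to $\sigma=1$.

### A. Proof of Lemma 1

There are at most $e^{rM}$ sets of size at most $t$, and $rM\ge t$. By Gaussian concentration, a function of $\Phi_T$ that is $L$-Lipschitz in the Frobenius norm exceeds its mean by $2L\sqrt r$ with probability at most $e^{-2rM}$. We apply this to three functions, at a total cost of at most $3e^{-t}$. Recall that the vector of singular values $(\sigma_i)$ is 1-Lipschitz.

*Item 1.* The mean of $\|\Phi_T\|$ is at most $1+\sqrt{t/M}\le2$, which gives the upper bound. For $|T|=t$, [20, Prop. A.3] gives
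$$\mathbb P(\|\Phi_T^\dagger\|\ge v)\le\left(\frac{eM}{(M-t+1)v}\right)^{M-t+1}.$$
At $v=\kappa$, the sum over $T$ is at most $e^{-(M-t)}\le e^{-\gamma M}$. Subsets inherit this bound.

*Item 2.* Let $f=\big(\sum_i(\gamma/2-\sigma_i)_+^2\big)^{1/2}$, which is 1-Lipschitz. By [21, Thm. II.13],
$$\mathbb P\big(\sigma_{\min}\le1-\sqrt{t/M}-u\big)\le e^{-Mu^2/2}.$$
Since $1-\sqrt{t/M}\ge\gamma/2$, this gives $\mathbb Ef^2\le2t/M\le2$. So $f\le\sqrt2+2\sqrt r$ for all $T$. At most $16f^2/\gamma^2$ singular values are below $\gamma/4$. Only these contribute to $\mathcal E(T)$, each by at most $\kappa^2$.

*Item 3.* We have
$$\operatorname{tr}G_T^{-1}=\sum_i\min(\sigma_i^{-2},c_0)+\mathcal E(T).$$
The sum is $2c_0^{3/2}\sqrt t$-Lipschitz. Its mean is at most the inverse Wishart mean $|T|M/(M-|T|-1)$. ∎

### B. Proof of Lemma 2

Write $A=A_T$ and $\zeta=\|n\|\,\mathbf 1\{\|A^\top n\|_\infty>\lambda/2\}$. Then
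$$\mathbb P(\zeta\ne0)\le2Ne^{-\lambda^2/32}=2N^{-7}.$$
Since $M\le N$, Cauchy–Schwarz gives $\mathbb E\zeta^4\le C$. In all cases,
$$\langle n,Ah\rangle\le\zeta\|Ah\|+\tfrac\lambda2\|h\|_1 .$$
Let $K$ be the support of $x_{T^c}$. Comparing the objective in (3) at $\hat z$ and at $x_{T^c}$ gives
$$\tfrac12\|Ah\|^2\le\langle n,Ah\rangle+\lambda\big(2\|h_K\|_1-\|h\|_1\big).$$
Use $\|h_K\|_1\le\sqrt k\|h\|$ and (5). With $b=\zeta+2\lambda a\sqrt k$, we obtain
$$\tfrac12\|Ah\|^2+\tfrac\lambda4\|h\|_1\le b\|Ah\|.$$
Hence
$$\|Ah\|\le2b,\qquad\|h\|_1\le2b^2/\lambda. \tag{7}$$
Square and take expectations. ∎

### C. Proof of Lemma 3

Let $L$ and $A$ be the restrictions of $L_T$ and $A_T$ to $\mathbb R^K$, with $L$ viewed as a map into $\mathbb R^{T\cup K}$. Block inversion gives
$$G_{T\cup K}^{-1}=(G_T^{-1}\oplus0)+L(A^\top A)^{-1}L^\top .$$
The last matrix is positive semidefinite and has norm $\Gamma$.

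For positive semidefinite $B$,
$$\operatorname{tr}(B-c_0I)_+=\max_P\big[\operatorname{tr}(PB)-c_0\operatorname{rank}P\big],$$
where $P$ ranges over orthogonal projections. This function of $B$ is superadditive: for $B_1+B_2$, project onto the sum of the two optimal ranges. The claim follows. ∎

### D. Proof of Theorem 1

Work on the event of Lemma 1 with $t=s+\ell$, and let $|T|\le s$. Split $v\in\mathbb R^{T^c}$ into blocks $K_1,K_2,\dots$ of $\ell$ entries, in order of decreasing magnitude. Then
$$\sum_{j\ge2}\|v_{K_j}\|\le\|v\|_1/\sqrt\ell .$$
Use $\Phi L_Tv=A_Tv$, the lower singular value bound on $T\cup K_1$, and the upper bound on the other blocks. This gives
$$\|L_Tv\|\le\kappa\|A_Tv\|+\frac{1+\kappa(2+2\sqrt r)}{\sqrt\ell}\,\|v\|_1. \tag{8}$$

Suppose that all $\|\phi_i\|\le2$ and
$$8\big(1+\kappa(2+2\sqrt r)\big)\le\sqrt{\ell/k}. \tag{9}$$
Since $\|v\|\le\|L_Tv\|$, condition (5) holds with $a=\kappa$. By (4), (8) and Lemmas 1–2,
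$$R(\Phi,\text{Algorithm 1})\le\frac{sM}{M-s-1}+C_\gamma\sqrt{tr}+\bar{\mathcal E}+C\kappa^4k\log N. \tag{10}$$

Now put $q=es/k$, $\gamma=1/2$, $\ell=10^6s$ and $C_0=100(10^6+1)$. Then $t\le M/2$ and $r\le(\log q)/100$. Consequently,
$$\kappa\le15q^{0.02},\qquad 2+2\sqrt r\le3q^{0.01}.$$
The left side of (9) is at most $368q^{0.03}$, and the right side exceeds $600\sqrt q$. Each of the last three terms of (10) is at most $C\sqrt{sk}\log N$.

Finally, $M\ge C_0s$, and $s/\log(es/k)\ge k$ gives $M\ge C_0\log N$. So some column norm exceeds $2$ with probability at most $Ne^{-M/2}\le e^{-s}$. ∎

### E. Proof of Lemma 4

*One coordinate.* Fix a real even Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-1,1]$. For $\Omega\ge1$, put $\psi_\Omega(u)=\Omega\psi(\Omega u)$. Let $\varphi$ be the $\mathcal N(0,1/9)$ density, and let $f=\varphi-\varphi*\psi_\Omega$.

The transform $\hat f(\omega)=e^{-\omega^2/18}(1-\hat\psi(\omega/\Omega))$ vanishes on $[-\Omega,\Omega]$. By Cauchy–Schwarz and Plancherel,
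$$\|f\|_{L^1}\le C\big(\|\hat f\|_{L^2}+\|(\hat f)'\|_{L^2}\big)\le Ce^{-\Omega^2/36}.$$
Choose $\Omega=C\sqrt{\log N}$ so that $\|f\|_{L^1}\le1/(8N)$.

For $\theta\in\mathbb R$, the function $g=\psi_\Omega(\cdot-\theta)-\psi_\Omega$ has integral zero. Its positive and negative parts $g_\pm$ have a common mass $p\le C\Omega|\theta|$. Define the probability measures
$$\pi_\theta=\frac{\delta_0+g_+}{1+p},\qquad\pi'_\theta=\frac{\delta_\theta+g_-}{1+p}.$$
Then
$$(\pi_\theta-\pi'_\theta)*\varphi=\frac{f-f(\cdot-\theta)}{1+p}.$$
So $\pi_\theta*\varphi$ and $\pi'_\theta*\varphi$ are within $1/(8N)$ in total variation.

*Two random signals.* Let $\xi$ and $\xi'$ vanish on $S$. For $i\notin S$, draw $\xi_i\sim\pi_{-h_i}$ and $\xi'_i\sim\pi'_{-h_i}$, all independently. Put
$$x^0=\xi,\qquad x^1=h+\xi' .$$
On $S$ these signals equal $0$ and $h_S$. Off $S$, each has at most $C\Omega\|h_{S^c}\|_1\le k/8$ nonzero entries in expectation, if $c_1$ is small. By Markov's inequality, each lies in $\mathcal X(S,k)$ with probability at least $7/8$.

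*Their measurements.* Replace the coordinates of $\xi$ by those of $\xi'$ one at a time. Nothing changes when $h_i=0$. Otherwise $\phi_i\phi_i^\top/9\preceq I$. We may then write $n=\phi_i\eta+n'$, with $\eta\sim\mathcal N(0,1/9)$ independent of $n'$. So one replacement changes the law of the measurements by at most $1/(8N)$.

Thus $\Phi\xi+n$ and $\Phi\xi'+n$ are within $1/8$ in total variation. The shift by $\Phi h$ adds at most $\|\Phi h\|/2\le1/8$. Conditioning the two signals to lie in $\mathcal X(S,k)$ adds at most $1/4$. The total is at most $1/2$.

Every test between the two conditioned laws therefore has average error probability at least $1/4$. Take the test that chooses whichever of $0$ and $h_S$ is closer to $\hat x_S$. When it errs, $\|\hat x-x\|\ge\|h_S\|/2$. Hence $R(\Phi)\ge\|h_S\|^2/16$. ∎

### F. Proofs of Theorem 2 and Remark 3

At least $N/2$ columns have norm at most $3$, and we use only those. By (2), $R(\Phi)\ge s/9$. Put $D=(N/4s)^{s/(8M)}$. If $D<5$, the theorem follows, so assume $D\ge5$.

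Let $t=\lfloor(s-k)/2\rfloor$, so that $s/4\le t\le s/2$. A set of $N'>t$ elements has at least $(N'/4t)^{t/2}$ subsets of size $t$ with pairwise intersections smaller than $t/2$ [2, Lemma 10.12]. We thus obtain at least $D^M$ such subsets.

Following [15], give the span of the retained columns the norm
$$\|v\|_*=\min\{\|z\|_1:\Phi z=v\}.$$
The images of the indicator vectors of our subsets lie in a ball of radius $t$, in dimension at most $M$. Such a ball holds at most $(1+2t/\delta)^M$ points that are $\delta$-separated. Hence there are distinct indicators $u,u'$ and a vector $z$ with
$$\Phi z=\Phi(u-u'),\qquad\|z\|_1\le\frac{2t}{D-1}\le\min\Big(\frac t2,\frac{3t}D\Big).$$

Put $h=u-u'-z$ and $S=\operatorname{supp}(u-u')$. Then $\Phi h=0$, $|S|\le2t\le s-k$, and $\|h_{S^c}\|_1\le3t/D$. Also $\|h_S\|_1\ge t/2$, so $\|h_S\|^2\ge t/8$. Apply Lemma 4 to $h$ multiplied by $c_1kD/(3t\sqrt{\log N})$. This gives
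$$R(\Phi)\ge\frac{ck^2D^2}{s\log N},$$
which is Theorem 2.

For Remark 3, the assumed guarantee forces $\|v\|\le B\|\Phi v\|$ for every $s$-sparse $v$. Use the subsets above with $k=1$. By averaging, choose signs on each subset so that the signed indicator $u$ has $\|\Phi u\|\le3\sqrt t$. These images are $\sqrt t/B$-separated. Hence $D^M\le(1+6B)^M$. ∎

### G. Proof of the Upper Bound in Theorem 3

Apply Lemma 1 with $\gamma=(1-1/\rho)/2$, $\ell=\lceil s/\log N\rceil$ and $t=s+\ell$. Then $r=O(\log N)$, and
$$\kappa^2\ \text{ and }\ \bar{\mathcal E}\ \text{ both equal }\ N^{2(1-\alpha)/(\rho-1)+o(1)}. \tag{11}$$

Take $\Lambda=c_0+4k\bar{\mathcal E}/\ell$. As long as $|T|\le t$, Lemma 3 shows that each completion step raises the excess by at least $4k\bar{\mathcal E}/\ell$. So at most $\ell/(4k)$ steps have occurred, and $|T|\le s+\ell/2$. Since $2k\le\ell/2$ for large $N$, the next step also keeps $|T|\le t$. By induction, completion ends with $|T|\le t$.

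The error $h$ of Step 2 is $2k$-sparse and satisfies $\|A_Th\|^2\le2\langle n,A_Th\rangle$. So $\|A_Th\|$ is at most twice the largest projection of $n$ onto one of at most $N^{2k}$ fixed subspaces of dimension at most $2k$. Gaussian concentration gives $\mathbb E\|A_Th\|^2\le Ck\log N$.

At termination, $\|L_Th\|^2\le\Lambda\|A_Th\|^2$. By (4) and Lemma 1, the risk is at most
$$(1+o(1))\frac{\rho s}{\rho-1}+\bar{\mathcal E}\Big(1+\frac{Ck^2\log^2N}{s}\Big).$$
By (11), the last term is $N^{\nu+o(1)}$. ∎

### H. Proof of the Lower Bound in Theorem 3

By (2) and the Marchenko–Pastur law, $R(\Phi)\ge(1-o(1))\rho s/(\rho-1)$. It remains to prove $R(\Phi)\ge N^{\nu-o(1)}$. Fix $0<\theta<(1-\alpha)/(\rho-1)$.

*A sparse vector near the kernel.* We use a second moment argument, like those for sparse regression codes [22].

Set aside the last $2M$ columns. Put $t=s-k$, and form $t$ groups of $J=\lfloor(N-2M)/t\rfloor=N^{1-\alpha+o(1)}$ other columns. Let $v$ have one uniformly placed entry in each group, with independent values uniform on $[-2,-1]\cup[1,2]$. Define
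$$w=v/\|v\|,\qquad b=N^{2\theta},\qquad \mathcal Z=\mathbb E_w\exp\big(-\tfrac12bM\|\Phi w\|^2\big).$$
Let $w'$ be an independent copy of $w$, and let $u=\langle w,w'\rangle$. Gaussian integration gives $\mathbb E\mathcal Z=(1+b)^{-M/2}$ and
$$\frac{\mathbb E\mathcal Z^2}{(\mathbb E\mathcal Z)^2}=\mathbb E\mathcal W,\qquad \mathcal W=\Big(1-\frac{b^2u^2}{(1+b)^2}\Big)^{-M/2}\le\max\Big(1-u^2,\frac1{1+b}\Big)^{-M/2}.$$

The number $j$ of shared positions is binomial with parameters $(t,1/J)$. We have
$$\mathbb P(j\ge j_0)\le2^tJ^{-j_0},\qquad |u|\le\frac{4j}t,\qquad 1-u^2\ge\frac{t-j}{4t}.$$
Fix a sufficiently small $\epsilon>0$, and split $\mathbb E\mathcal W$ into three parts.

1. *$j\le\epsilon t$.* Here $\mathcal W\le e^{Mu^2}$. Given the positions and magnitudes, $u$ is a Rademacher sum of variance at most $16j/t^2$. The conditional mean of $\mathcal W$ is therefore at most
$$(1-32Mj/t^2)^{-1/2}\le1+Cj/t .$$
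This part contributes at most $1+C/J$.

2. *$\epsilon t<j\le(1-\epsilon)t$.* This part contributes at most $2^tJ^{-\epsilon t}(4/\epsilon)^{M/2}=o(1)$.

3. *$j>(1-\epsilon)t$.* Condition on the positions and on $w'$. If $1-u^2\le\delta^2$, the nonzero part of $v$ lies in a fixed cylinder in $\mathbb R^t$ of length $4\sqrt t$ and radius $2\delta\sqrt t$. Its density is at most $2^{-t}$, so this event has probability at most $C^t\delta^{t-1}$. Summing over dyadic $\delta\ge(1+b)^{-1/2}$ bounds the conditional mean of $\mathcal W$ by $C^M(1+b)^{(M-t+1)/2}$. This part contributes at most
$$C^MJ^{-(1-\epsilon)t}N^{\theta(M-t+1)} .$$
This is $o(1)$ once $\theta(\rho-1)<(1-\epsilon)(1-\alpha)$.

Thus $\mathbb E\mathcal W\le1+o(1)$. By Chebyshev's inequality, $\mathcal Z\ge\frac12(1+b)^{-M/2}$ with probability tending to one. On this event, for large $N$, some $t$-sparse unit vector $w$ satisfies
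$$\|\Phi w\|\le\eta:=N^{-\theta}\log N .$$

*Two applications of Lemma 4.* With probability tending to one, all column norms are at most $2$, and the $M\times2M$ block set aside has smallest singular value at least $1/3$. Let $S=\operatorname{supp}w$.

First, $h=c_1w/\eta$ gives $R(\Phi)\ge c\eta^{-2}$.

Second, some $z$ supported on the block set aside has $\Phi z=\Phi w$ and $\|z\|_1\le3\eta\sqrt{2M}$. Taking $h$ to be a suitable multiple of $w-z$ gives
$$R(\Phi)\ge\frac{ck^2}{\eta^2M\log N}.$$

Together these give $R(\Phi)\ge N^{2\theta+\max(0,2\beta-\alpha)-o(1)}$. Let $\theta$ increase to $(1-\alpha)/(\rho-1)$. ∎

### I. Proof of Theorem 4

Use the parameters of Appendix G. With probability tending to one, the event of Lemma 1 holds and all column norms are at most $2$. The lower bound on the risk is in Appendix H.

In case 2, (11) gives $\kappa^4k\le sN^{-c}$. Hence (9) holds for large $N$, and (10) proves the claim.

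In case 1, $\rho>\rho^*$ gives $\bar{\mathcal E}=o(\ell)$. Suppose that some prior leads to $\lfloor\ell/2\rfloor$ completion steps. Throughout these steps, $|T|\le t$. By Lemma 3, the excess never decreases, and each use of rule B raises it by at least $(\log N)/4-c_0\ge1$. So at least $\ell/4$ of the steps use rule A.

There are at most $e^{Cs\log N}$ choices for the prior and the ordered list of added indices and rules. Fix one. The columns added at each step are independent of all earlier columns in the list. By Bernstein's inequality, the condition of rule A holds with conditional probability at most $2e^{-cM\mu^2}=2e^{-c\log^4N}$. The probability that any such run exists is therefore at most
$$\exp\big(Cs\log N-c\,\ell\log^4N\big)=o(1).$$

So, simultaneously for all priors, completion ends with $|T|\le t$. At termination, every $v$ satisfies
$$\|A_Tv\|^2\ge\gamma\|v\|^2-\mu\|v\|_1^2,\qquad\|L_Tv\|\le\sqrt{1+\log N}\,\|v\|_1 .$$
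Since $2\beta<\alpha$, we have $\mu k\to0$. Thus (5) holds with $a=\gamma^{-1/2}$. Lemma 2 gives
$$\mathbb E\|L_Th\|^2\le Ck^2\log^2N=o(s).$$
Conclude by (4) and Lemma 1. ∎

### J. Proof of Theorem 5

Take $\Phi$ in the event of Appendix D. Condition on the past and on the current channel, and suppose the current prior $T$ misses at most $k$ indices.

For one column, $\zeta=0$ except with probability $2N^{-7}$. Then (7)–(9) give
$$\|L_Th\|^2\le C\kappa^4k\log N\le Cs .$$
By Gaussian concentration, except with probability $N^{-7}$,
$$\|\Phi_T^\dagger n\|\le(\operatorname{tr}G_T^{-1})^{1/2}+\kappa\sqrt{14\log N}\le C\sqrt s .$$
Summing over the $2n_r$ columns gives $\|\hat X_i-X_i\|_F\le\varepsilon$, except with probability $6n_rN^{-7}$.

Pair each true row left out of the new prior with a distinct false row included in it. The estimate of the false row is at least as large as that of the true row. So the squared errors of the pair add up to at least half the squared norm of the true row.

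Hence at most $k/3$ rows of squared norm at least $6\varepsilon^2/k$ are left out. Adding the weak rows and the new rows, the next prior misses at most $k$ indices. Induction and a union bound complete the proof. ∎
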